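# Decoupling the dynamic user equilibrium problem via truncation of cumulative counts for parallel cell transmission networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article gives a short proof of a theorem of Lespiau, Samaranayake and Bayen. The setting is a network of independent parallel paths with fixed departure rates. Traffic follows the cell transmission model with a trapezoidal fundamental diagram, and each cell is crossed in exactly one time step in free flow. The theorem states that later departures do not affect the travel time of earlier ones, so that a dynamic user equilibrium can be found by solving one convex problem per time step. We derive it from one observation: capping the cumulative departure curve of a path at a constant caps its cumulative arrival curve at the same constant. This is checked by distinguishing two cases in a single update of the dynamics. The same observation gives an explicit formula for the travel time, from which convexity follows.

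## 1. INTRODUCTION

In a *user equilibrium* (UE), as defined by Wardrop (*1*), travelers use only the fastest paths. For static networks with continuous nondecreasing link costs, Beckmann, McGuire and Winsten (*2*) identified the equilibria with the minimizers of a convex function. Dynamic assignment, which goes back to Merchant and Nemhauser (*3*), is harder because travelers with different departure times share the road.

The *dynamic user equilibrium* (DUE) is therefore often posed over the whole time horizon at once, as in the variational inequality of Lo and Szeto (*4*). For queuing networks with one origin, Akamatsu (*5*) instead treats the departure times one after another. Such a decomposition relies on *causality*: a traveler must be unaffected by those who leave later. The underlying principle, that vehicles respond to the traffic ahead of them, is stressed by Daganzo (*6*). Meunier and Wagner (*7*) take causality as an axiom, and use it to compare an inflow with its restriction to an initial time interval. Long, Gao and Szeto (*8*) examine it for several ways of computing travel times from cumulative curves.

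For the *Cell Transmission Model* (CTM) (*9*), causality needs a proof, since the discretization can destroy it. Lespiau, Samaranayake and Bayen (*10*, Theorem 4.1) proved it for parallel paths with a trapezoidal fundamental diagram and cells that are crossed in one step in free flow. They concluded that the DUE is a sequence of static convex problems (*10*, Theorem 4.2 and Corollary 4.1). Their proof, the only earlier one known to us, splits each density by departure time and tracks the first and last steps at which a group of agents occupies each cell. It carries four statements about these steps and the outflows through an induction along the path. Continuity of the travel time takes a separate argument, and its monotonicity is asserted without proof.

The contribution of this article is a simpler proof of these results under the same hypotheses. We use cumulative vehicle counts, an idea familiar from Newell (*11*). The cumulative form of the CTM is also known, and Schmitt, Ramesh and Lygeros (*12*) use it for ramp metering. What we add is that this form commutes with truncation at any level $c\ge 0$. Truncating just behind a group of agents gives causality. Truncating inside the group gives its travel time as an explicit continuous nondecreasing function of its size. No result of (*10*) is used.

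Section 2 sets out the model and Section 3 contains the proofs. Section 4 describes the resulting algorithm and works through an example with two paths.

## 2. PRELIMINARIES

### Notations

The paths $p\in\mathscr P$, finite in number, join one origin to one destination and do not interact. A path consists of a buffer (cell $0$), road cells $1,\dots,m$ and a sink (cell $m+1$). Buffers and sinks have unlimited storage. The index $p$ is dropped when a single path is considered.

**Constants**

| | |
|---|---|
| $\Delta t,\ T$ | Length of a time step and number of departure steps |
| $D(k)\ge 0$ | Demand rate at the origin at step $k$ |
| $L_i,\ \rho_i^{\rm jam}>0$ | Length and jam density of road cell $i$ |
| $v_i,\ w_i>0$ | Free flow and congestion wave speeds of road cell $i$ |
| $F_i>0$ | Flow capacity of cell $i$, with $F_0=\infty$ |
| $I$ | Number of agents initially in the road cells of the path |

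**Variables**

| | |
|---|---|
| $\gamma_p(k)$ | Fraction of the demand of step $k$ that takes path $p$ |
| $x_p(k)=\gamma_p(k)D(k)\Delta t$ | Number of agents departing on path $p$ at step $k$ |
| $n_i(t)$ | Number of agents in cell $i$ at step $t$ |
| $\rho_i(t)=n_i(t)/L_i$ | Density of road cell $i$ |
| $y_i(t)$ | Number of agents entering cell $i$ between steps $t$ and $t+1$ |

We write $a\wedge b=\min(a,b)$ and $a^+=\max(a,0)$. The dynamics run for all $t\ge0$, with $x(t)=0$ for $t\ge T$.

### Dynamics model

**Assumption 2.1 (Trapezoidal fundamental diagram)** *The demand and supply of road cell $i$ are*

$$\delta_i(t)=\min\big(F_i,\ v_i\rho_i(t)\big),\qquad \sigma_i(t)=\min\big(F_i,\ w_i(\rho_i^{\rm jam}-\rho_i(t))\big).$$

*The buffer has demand $\delta_0(t)=n_0(t)/\Delta t$ and the sink has supply $\sigma_{m+1}(t)=F_{m+1}$.*

**Definition 2.1 (Forward system)** *Initially $n_0(0)=x(0)$, the sink is empty, and the road cells have given densities in $[0,\rho_i^{\rm jam}]$. With $y_0(t)=x(t+1)$ and $y_{m+2}(t)=0$, the state evolves by*

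$$\begin{aligned}
y_i(t)&=\Delta t\,\min\big(\delta_{i-1}(t),\sigma_i(t)\big), && 1\le i\le m+1,\\
n_i(t+1)&=n_i(t)+y_i(t)-y_{i+1}(t), && 0\le i\le m+1.
\end{aligned}$$

**Requirement 2.1 (Discretization)** *Every road cell satisfies $v_i\Delta t=L_i$ and $w_i\Delta t\le L_i$.*

These are the non-exponential decrease and Courant–Friedrichs–Lewy conditions of (*10*). Under them a cell sends at most its content and receives at most its free space. Hence flows and contents stay nonnegative, and $\rho_i\le\rho_i^{\rm jam}$.

Since $v_i\rho_i\Delta t=n_i$, the flows take the form

$$y_i(t)=\min\big\{n_{i-1}(t),\ r_i(n_i(t))\big\},\qquad 1\le i\le m+1, \tag{1}$$

where

$$r_i(n)=\Delta t\,\min\big(F_{i-1},\ F_i,\ w_i(\rho_i^{\rm jam}-n/L_i)^+\big)\ \ge 0,$$

and the third entry is omitted for the sink.

### Definition of the travel time

**Definition 2.2 (Cumulative curves)** *The cumulative departure and arrival curves of a path are*

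$$CDC(t)=\sum_{s=0}^{t}x(s),\qquad CAC(t)=n_{m+1}(t)-I,$$

*with $CDC(-1)=0$.*

Agents are served first-in first-out. Of those who depart at step $k$, the number who have arrived by step $t$ is thus

$$A_k(t)=\Big(\big(CAC(t)\wedge CDC(k)\big)-CDC(k-1)\Big)^+. \tag{2}$$

**Definition 2.3 (Average travel time)** *If $x=x_p(k)>0$ agents depart on path $p$ at step $k$, their average travel time, counted in steps, is*

$$TT_{p,k}(x)=\frac1x\sum_{t\ge k}\big(x-A_k(t)\big). \tag{3}$$

*We set $TT_{p,k}(0)=\lim_{x\to0^+}TT_{p,k}(x)$, with the departures at the other steps held fixed.*

The sum is the area between the two cumulative curves and between the levels $CDC(k-1)$ and $CDC(k)$, which is the aggregate travel time of (*10*, Eq. 14). Theorem 3.3 shows that the sum is finite and that the limit exists.

**Remark 2.1** This is the model of (*10*) with two misprints corrected. The right-hand sides of Eqs. 1 and 3 of that article are interchanged. The offset in its Eq. 13 should be $I$, as its verbal definition of the arrival curve requires.

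### Problem definition

Let $\Gamma=\{g\in\mathbb R_+^{\mathscr P}:\sum_p g_p=1\}$ be the set of split ratios for one step.

**Definition 2.4 (Dynamic user equilibrium)** *A DUE is a sequence $\gamma(0),\dots,\gamma(T-1)\in\Gamma$ such that, for every step $k<T$ and every path $p$,*

$$\gamma_p(k)>0\ \Longrightarrow\ TT_{p,k}(x_p(k))=\min_{q\in\mathscr P}TT_{q,k}(x_q(k)). \tag{4}$$

PROBLEM STATEMENT: Given the demand and the initial densities, find a DUE.

## 3. SPLIT RATIO OPTIMIZATION

### Time decoupling by truncation

**Theorem 3.1 (Truncation and causality)** *Under Assumption 2.1 and Requirement 2.1, the following hold on every path, for any fixed initial road densities.*

*(a) Let $c\ge0$. Replacing the departure curve $CDC$ by $CDC\wedge c$ replaces the arrival curve $CAC$ by $CAC\wedge c$.*

*(b) The travel time $TT_{p,k}$ does not depend on the departures after step $k$.*

We count the agents in cell $i$ or beyond by

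$$N_i(t)=\sum_{j=i}^{m+1}n_j(t)-I,\qquad 0\le i\le m+2.$$

Then

$$CDC=N_0\ \ge\ N_1\ \ge\ \dots\ \ge\ N_{m+1}=CAC\ \ge\ N_{m+2}=-I.$$

Since $N_i(t+1)=N_i(t)+y_i(t)$, Eq. (1) becomes

$$N_i(t+1)=\min\Big\{N_{i-1}(t),\ \ N_i(t)+r_i\big(N_i(t)-N_{i+1}(t)\big)\Big\},\qquad 1\le i\le m+1. \tag{5}$$

This recursion determines all the counts from the departure curve $N_0$, the constant $N_{m+2}\le0$ and the initial values $N_i(0)\le 0$, $i\ge1$.

**Proof of Theorem 3.1:** (a) Put $\bar N_i=N_i\wedge c$. This changes the departure curve to $CDC\wedge c$ and leaves the other data unchanged, because they are nonpositive. It therefore suffices to show that $\bar N$ satisfies Eq. (5). Taking the minimum of Eq. (5) with $c$ gives

$$\bar N_i(t+1)=\min\Big\{\bar N_{i-1}(t),\ \ N_i(t)+r_i\big(N_i(t)-N_{i+1}(t)\big)\Big\},$$

and we may replace $N$ by $\bar N$ in the second entry:

- If $N_i(t)\le c$, then also $N_{i+1}(t)\le c$, so the replacement changes nothing.
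- If $N_i(t)>c$, the second entry is at least $c$ both before and after the replacement, because $r_i\ge0$. The first entry is at most $c$, so it is the minimum both times.

(b) Take $c=CDC(k)$. By Eqs. (2) and (3), the travel time of a load $x(k)>0$ is determined by $CDC(k-1)$, $CDC(k)$ and the curve $CAC\wedge c$. By (a), this curve is determined by $CDC\wedge c$, which involves only the departures up to step $k$. As this holds for every positive load, it also holds for the limit $TT_{p,k}(0)$. ∎

**Theorem 3.2 (Decoupling)** *Under Assumption 2.1 and Requirement 2.1, the DUEs are exactly the sequences obtained by solving $T$ static UE problems in the order $k=0,\dots,T-1$. In problem $k$, a path $p$ that receives the fraction $u$ of the demand has cost*

$$\ell_{p,k}(u)=TT_{p,k}\big(uD(k)\Delta t\big),$$

*a function determined by $\gamma(0),\dots,\gamma(k-1)$.*

**Proof:** The function $\ell_{p,k}$ does not depend on the loads of the other paths, since paths do not interact. It does not depend on later split ratios, by Theorem 3.1(b). So Eq. (4) at step $k$ says precisely that $\gamma(k)$ is a static UE for the costs $\ell_{p,k}$, whatever is chosen afterwards. ∎

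**Remark 3.1** The proof of Theorem 3.1 uses only conservation of agents and Eq. (1) with $r_i\ge0$. The supply may therefore be any nonnegative function of the density of the cell and of time.

The shape of the demand function does matter. The conclusion of (*10*) suggests that any increasing demand function would do, but this is not so. Take one initially empty road cell with $L_1=v_1=\Delta t=1$, demand $\min(\rho,(1+\rho)/2,5)$ and supply $\min(5,20-\rho)$, followed by a sink of capacity $5$. Five agents departing alone at step $0$ arrive in amounts $3,\frac32,\frac12$ at steps $2,3,4$. If one more agent departs at step $1$, the first five arrive in amounts $3,2$ at steps $2,3$.

### Continuity and monotonicity of the travel time

**Theorem 3.3 (Travel time formula)** *Under Assumption 2.1 and Requirement 2.1, fix a path $p$, a step $k<T$, the departures before step $k$, and a number $X>0$. Let $CAC^X$ be the arrival curve when $X$ agents depart at step $k$ and none later, and put*

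$$a_t=\big(CAC^X(t)-CDC(k-1)\big)^+.$$

*Then $a_t=X$ for all large $t$, and*

$$TT_{p,k}(x)=\sum_{t\ge k}\Big(1-\frac{a_t}{x}\Big)^+,\qquad 0<x\le X. \tag{6}$$

*In particular, $TT_{p,k}$ is finite, continuous and nondecreasing on $[0,X]$.*

**Proof:** By Theorem 3.1(b) we may assume that nobody departs after step $k$. Lowering the load from $X$ to $x$ then truncates the departure curve at $c=CDC(k-1)+x$. By Theorem 3.1(a) the arrival curve becomes $CAC^X\wedge c$. Hence $A_k(t)=a_t\wedge x$, and Eq. (3) is Eq. (6).

We next check that the path empties under the load $X$. Each $y_i(t)$ tends to $0$, because the counts $N_i(t)$ are nondecreasing and bounded. Suppose that $r_i(n_i(t))$ has a positive limit, as it does for the sink. Then Eq. (1) forces $n_{i-1}(t)=y_i(t)$ for all large $t$. Thus $n_{i-1}(t)\to0$ and, if $i\ge2$, $r_{i-1}(n_{i-1}(t))\to r_{i-1}(0)>0$. Applying this for $i=m+1,\dots,1$ shows that eventually every cell before the sink passes on its whole content at each step. After $m+1$ further steps all agents are in the sink, so $a_t=X$.

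Only the finitely many terms with $a_t<X$ contribute to Eq. (6). A term with $a_t=0$ is the constant $1$. A term with $a_t>0$ vanishes for $x\le a_t$ and increases continuously afterwards. Each term therefore extends to a continuous nondecreasing function on $[0,X]$. ∎

The last step is the classical argument of (*2*), which we include for completeness.

**Corollary 3.1 (Sequential convex optimization)** *Under Assumption 2.1 and Requirement 2.1, a sequence of split ratios is a DUE if and only if each $\gamma(k)$ minimizes over $\Gamma$ the convex function*

$$\Phi_k(g)=\sum_{p\in\mathscr P}\int_0^{g_p}\ell_{p,k}(u)\,du,$$

*which is determined by $\gamma(0),\dots,\gamma(k-1)$. A DUE exists. Given the earlier split ratios, all equilibria of step $k$ have the same travel time.*

**Proof:** By Theorem 3.3 the costs $\ell_{p,k}$ are continuous and nondecreasing (they are constant if $D(k)=0$). So $\Phi_k$ is convex and continuously differentiable. A point $g\in\Gamma$ minimizes it if and only if $\sum_p\ell_{p,k}(g_p)(h_p-g_p)\ge0$ for all $h\in\Gamma$, that is,

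$$\sum_p g_p\,\ell_{p,k}(g_p)=\min_p\ell_{p,k}(g_p).$$

This is the static UE condition, so Theorem 3.2 gives the equivalence. A minimizer exists at every step because $\Gamma$ is compact.

Finally, let $g\ne h$ be equilibria of step $k$ with travel times $\lambda$ and $\mu$, and choose $p$ with $g_p>h_p$. Then $\lambda=\ell_{p,k}(g_p)\ge\ell_{p,k}(h_p)\ge\mu$. By symmetry, $\lambda=\mu$. ∎

## 4. IMPLEMENTATION

### Greedy algorithm

The algorithm of (*10*) simulates a path each time the static solver evaluates a travel time. By Eq. (6), one simulation per path and departure step gives the whole cost function.

**Algorithm 1** Computes a DUE under Assumption 2.1 and Requirement 2.1

For $k=0,\dots,T-1$:

1. Choose $X>0$ with $X\ge D(k)\Delta t$.
2. On each path, keep the earlier departures, add $X$ agents at step $k$, and record $a_k,a_{k+1},\dots$ until $a_t=X$.
3. Form the costs $\ell_{p,k}$ from Eq. (6), and let $\gamma(k)$ be any minimizer of $\Phi_k$ over $\Gamma$.

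### Example

Take $T=2$, $\Delta t=1$ and $D(0)=D(1)=1$. All road cells have $L=v=w=F=1$ and $\rho^{\rm jam}=4$, and the sinks have capacity $1$. Path 1 has one road cell, which initially holds two agents. Path 2 has two road cells, both empty. We use $X=1$.

At step $0$, both paths give $(a_0,a_1,a_2,a_3)=(0,0,0,1)$. Both costs are the constant $3$, so every split $(\theta,1-\theta)$ is an equilibrium.

At step $1$, path 2 again has constant cost $3$. Path 1 gives $(a_1,a_2,a_3,a_4)=(0,0,1-\theta,1)$, so

$$TT_{1,1}(x)=2+\Big(1-\frac{1-\theta}{x}\Big)^+,\qquad 0<x\le1.$$

Sending the whole demand of step $1$ along path 1 is thus an equilibrium, with travel time $2+\theta$.

Different DUEs can therefore have different travel times at the same step. The uniqueness statement in (*10*, Theorem 4.3) must be read with the earlier split ratios fixed, as in Corollary 3.1.

## 5. CONCLUSION

With a trapezoidal fundamental diagram and cells that are crossed in one step in free flow, the cumulative form of the CTM on a path commutes with truncation. This one fact shows that later departures do not affect earlier travel times, and it expresses the cost of each path as a sum of elementary nondecreasing functions. The reduction of the DUE on independent parallel paths to a sequence of convex problems follows. The causality argument allows any nonnegative supply function, but the property can fail for other increasing demand functions.
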